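# Equivariant Manifold Flows in the Thermodynamic Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A central purpose of equivariant flows is to sample lattice field theories, whose dimension grows with the volume. Universality on a fixed manifold says nothing about this growth. We prove that every strongly mixing lattice model with spins in a closed manifold and a smooth finite-range action is generated exactly, from the uniform prior, by the gradient flow of a potential that is exponentially local uniformly in the volume. The potential is invariant under all gauge, global and crystallographic symmetries of the model. Only the target is assumed to mix, and it may lie beyond a phase transition. The main step joins the target to infinite temperature by a path of finite-range actions that keeps every symmetry and meets no phase transition.

## 1 Introduction

Katsman et al. [17] model an invariant density on a Riemannian manifold by flowing a prior along the gradient of an invariant potential. They ask whether this restricted class of flows is expressive enough, and address the question on a fixed closed manifold. Their motivating application, lattice gauge theory [5, 16], has one copy of $SU(n)$ for every link of a growing lattice. There a flow is useful only if its derivatives stay bounded and distant links barely interact. Whether flows scale in this way is a basic concern of the field [1, 21].

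A flow determines a path of densities from the prior to the target. Each of the obvious paths has a defect.

1. Multiplying the action by $p\in[0,1]$ can cross a phase transition even when the target mixes very well. No uniformly Lipschitz flow follows such a path (Section 5.2).
2. Adding independent noise to every spin can destroy the locality of a Gibbs measure at intermediate times [12].
3. Generating one sublattice after another breaks the lattice symmetries. Averaging the vector field over the group repairs this only when the path of densities is already invariant. In quantum systems the analogous obstruction is real, and gives the symmetry-protected phases [9].

We construct a different path. Each site receives a flag that says whether its spin has been replaced by noise, and the surviving spins follow the corresponding marginal of the target. The flags are read from the fine digits of local invariants of the configuration itself, so they need no extra variables and break no symmetry. Our contributions are the following.

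- We prove that invariant potentials generate every strongly mixing lattice model exactly, with locality bounds independent of the volume (Theorem 4). No masks, auxiliary fields or small couplings are needed.
- We show that symmetry protects no phase among strongly mixing models. Each is joined to the zero action by a fully symmetric path along which the Gibbs measure is unique and a uniform log-Sobolev inequality holds (Theorems 1 and 2).
- We deduce that logarithmic receptive fields suffice (Corollary 1). We also show that invariant potentials succeed whenever the conditional laws of the model have any uniformly Lipschitz generator, even one that is nonlocal, noninvertible and not equivariant (Corollary 2).

## 2 Related Work

**Flows for Symmetric Densities.** Invariant potentials were used by Köhler et al. [20] on Euclidean space, by Katsman et al. [17] on manifolds, and by Bacchio et al. [3] for gauge fields. Earlier, Lüscher [21] applied Moser's method [24] to the linear path of actions, with estimates that degenerate in infinite volume. The dimension-free transport theorems of [13, 19] assume convexity or a globally Lipschitz perturbation. A general lattice action has neither property uniformly in the volume.

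**Mixing and Local Generation.** Strong mixing is due to Dobrushin and Shlosman [10], and its restriction to regular regions to Martinelli and Olivieri [23]. Stroock and Zegarliński [28] related it to functional inequalities. Spatial mixing yields local channel circuits [6] and translation-equivariant finitary codings [27], but these are not smooth invertible maps.

The closest results construct local evolutions along a given path, assuming decay of correlations or of conditional information at every point of it. These include Ma et al. [22], Hu et al. [15], and the exact constant-time evolutions of Yin and Khemani [29]. We assume mixing only at the endpoint and construct a symmetric path.

**Borrowed Techniques.** We use Shapley's averaging over random orders [25] and block couplings as in [11]. Breaking symmetry with the configuration's own randomness recalls the marker method of [18]. The proof of Theorem 3 combines Lüscher's equation with the semigroup method of [28]; see [8] for a quantum counterpart. The main new ingredient is Theorem 1.

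## 3 Background

### 3.1 Lattice Models on Manifolds

Let $M$ be a closed connected Riemannian manifold of positive dimension, with volume normalized to one. Let $V\subset\mathbb Z^d$ be nonempty and invariant under translation by $a\mathbb Z^d$. Distances between sites are in the $\ell^\infty$ norm. We write $A^{+r}$ for the set of sites within distance $r$ of $A$, and $B_r(v)=\{v\}^{+r}$. Products of copies of $M$ carry the product metric. The covariant derivative and Laplacian in the spin $x_v$ are $\nabla_v$ and $\Delta_v$.

An **action** is an $a\mathbb Z^d$-periodic formal sum $S=\sum_{v\in V}S_v$, where $S_v$ is a smooth function of the spins in $B_{r_0}(v)$. For finite $\Lambda$, let $\pi_\Lambda^\eta\propto e^{-S}$ be the law of $x_\Lambda$ with the other spins fixed to $\eta$. A Gibbs measure is a law on $M^V$ with these conditional laws.

For $L\in a\mathbb N$, put $V_L=V/L\mathbb Z^d$ and identify $M^{V_L}$ with the $L$-periodic configurations. The target density is $\pi_L\propto\exp(-\sum_{v\in V_L}S_v)$.

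### 3.2 Symmetries

Let $\gamma(z)=Oz+t$ preserve $V$, where $O$ is a signed permutation matrix and $t\in\mathbb Z^d$. Let $g_v$ be an isometry of $M$ for each $v$. The pair $g=(\gamma,(g_v))$ acts by $(gx)_{\gamma v}=g_vx_v$. It is a **symmetry** of $S$ if
$$S(gx)-S(gx')=S(x)-S(x')$$
whenever $x$ and $x'$ differ at finitely many sites.

Let $G$ be the group of all symmetries of $S$, and $G_L$ the subgroup preserving the $L$-periodic configurations. Elements of $G_L$ are isometries of $M^{V_L}$ and preserve $\pi_L$.

### 3.3 Strong Mixing and Functional Inequalities

Given an integer $b\ge0$, write $\bar\Lambda=\Lambda^{+b}$.

**Strong Mixing.** The action $S$ is strongly mixing if there are $b\geq 0$ and $K,\xi>0$ with the following property. Let $\Lambda$ be finite, let $v\in\Lambda$, and let $\eta,\eta'$ agree on $B_r(v)\setminus\bar\Lambda$. Then the log-densities of $x_{B_b(v)}$ under $\pi_{\bar\Lambda}^{\eta}$ and $\pi_{\bar\Lambda}^{\eta'}$ differ by at most $Ke^{-r/\xi}$.

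For $b=0$ this is the Dobrushin–Shlosman condition. For larger $b$ it is imposed only on unions of balls of radius $b$.

**Log-Sobolev Inequality.** A density proportional to $e^{-S}$ satisfies $\mathrm{LSI}(\alpha)$ if $\operatorname{Ent}(f^2)\le\frac2\alpha\mathbb E|\nabla f|^2$ for all smooth $f$. We use the following facts [4].

- The uniform measures on $M^n$ and the standard Gaussians satisfy it with $\alpha$ independent of the dimension.
- A $C$-Lipschitz image satisfies it with constant $\alpha/C^2$.
- It implies the Poincaré inequality $\operatorname{Var}f\le\alpha^{-1}\mathbb E|\nabla f|^2$.
- It implies $\|P_tf\|_{1+e^{2\alpha t}}\le\|f\|_2$, where $P_t$ is the semigroup of $\mathcal L=\Delta-\nabla S\cdot\nabla$.

## 4 Local Invariant Potentials from Mixing Targets

A **path** is a family of actions $S_p=\sum_vS_{p,v}$, $p\in[0,1]$, with a common range and period, smooth in $(p,x)$, and with $S_0=0$. Its torus densities are $\pi_{p,L}$. The argument consists of three implications.

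1. **Strongly mixing target $\Rightarrow$ invariant contractive path (Theorem 1).**
2. **Contractive path $\Rightarrow$ uniform log-Sobolev inequality (Theorem 2).**
3. **Invariant log-Sobolev path $\Rightarrow$ local invariant potential (Theorem 3).**

The proofs are in the appendix. Constants never depend on $L$ or $p$.

### 4.1 An Invariant Path to Infinite Temperature

An **update** on a set $B$ is a Markov kernel that changes only $x_B$ and preserves its conditional law under $S_p$. A **layer** is a product of updates none of which reads or writes a site written by another. Let $\operatorname{osc}f$ be the largest change in $f$ caused by changing one spin.

We call a path **contractive** if, for all large $L$, there are kernels $Q_p$ on $M^{V_L}$ with these properties.

- **(C1)** $Q_p$ is a finite average of products of boundedly many layers. Each product updates every site. The arrangement of the updates does not depend on $p$.
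- **(C2)** The updates are translates of finitely many finite-range kernels that do not depend on $L$. Their densities are positive and smooth in $p$ and the spins.
- **(C3)** $\operatorname{osc}(Q_pf)\le\frac12\operatorname{osc}f$.

The kernels need not respect any symmetry.

**Theorem 1.** *If $S$ is strongly mixing, there is a contractive path with $S_1=S$ such that every symmetry of $S$ is a symmetry of every $S_p$.*

### 4.2 Absence of Phase Transitions Along the Path

**Theorem 2.** *On a contractive path every $S_p$ has a unique Gibbs measure. Moreover, there is $\alpha>0$ such that $\pi_{p,L}$ satisfies $\mathrm{LSI}(\alpha)$ for all $p$ and all large $L$.*

Two strongly mixing actions can therefore be joined through the zero action, without a phase transition and without losing any symmetry they share.

### 4.3 Locality of the Potential

For a tuple of sites $\mathbf v=(v_1,\dots,v_k)$, write $\nabla_{\mathbf v}=\nabla_{v_1}\cdots\nabla_{v_k}$. Let $\mathcal L_p=\Delta-\nabla S_p\cdot\nabla$ on $M^{V_L}$.

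**Theorem 3.** *Suppose the densities $\pi_{p,L}$ of a path satisfy $\mathrm{LSI}(\alpha)$ for all $p$ and all large $L$. Let $\Phi_p$ be the solution with $\pi_{p,L}$-mean zero of*
$$\mathcal L_p\Phi_p=\partial_pS_p-\mathbb E_{\pi_{p,L}}\partial_pS_p .$$
*Then for each $k\ge1$ there are $C_k,c_k>0$ such that, for all $k$-tuples $\mathbf v$,*
$$\|\nabla_{\mathbf v}\Phi_p\|_\infty\le C_ke^{-c_k\operatorname{diam}\mathbf v}.\tag{1}$$

### 4.4 Sufficiency of Invariant Potentials at Large Volume

Together these give the main result.

**Theorem 4.** *Let $S$ be strongly mixing. For every large $L\in a\mathbb N$ there is a smooth $G_L$-invariant potential $\Phi_p:M^{V_L}\to\mathbb R$, $p\in[0,1]$, such that the time-one flow of*
$$\frac{dx}{dp}=\nabla\Phi_p(x)$$
*carries the uniform density exactly to $\pi_L$. The potential satisfies (1) with constants independent of $L$. In particular, the flow is equivariant and bi-Lipschitz uniformly in $L$.*

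The potential can be truncated while keeping uniform control of the importance weights.

**Corollary 1.** *In Theorem 4, for every $r\ge1$ there is a $G_L$-invariant potential that is a sum of functions of balls of radius $r$, and whose output density $\rho$ satisfies*
$$\|\log(\rho/\pi_L)\|_\infty\le C|V_L|e^{-cr}.$$

The mixing hypothesis can also be replaced by the existence of a stable generator of any kind.

**Corollary 2.** *Suppose that for some $b$ the laws $\pi^\eta_{\bar\Lambda}$ satisfy a Poincaré inequality uniformly in $\Lambda$ and $\eta$. This holds if they are uniformly Lipschitz images of standard Gaussians or of uniform measures on powers of $M$. Then $S$ is strongly mixing, and Theorem 4 applies.*

## 5 Applications

### 5.1 $SU(n)$ Lattice Gauge Theory

Take $M=SU(n)$, and represent links by the points of $\mathbb Z^d$ with exactly one odd coordinate. The Wilson action is $S=-n\beta\sum_P\operatorname{Re}\operatorname{tr}U_P$, where $U_P$ is the holonomy of the plaquette $P$. The group $G$ contains gauge and center transformations, charge conjugation, and lattice translations, rotations and reflections. Theorem 4 respects all of them at once.

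**Strong coupling.** For $|\beta|<1/(16(d-1))$, Shen, Zhu and Zhu [26] bound $\operatorname{Ric}+\nabla^2S$ below by a positive constant independent of the volume. The bound survives fixing any set of links. The Bakry–Émery criterion [4] then gives the hypothesis of Corollary 2.

**Two dimensions.** Here strong mixing holds with $b=0$ at every $\beta$. Let $\omega$ be the plaquette weight normalized to have integral one. Since $\omega$ is bounded above and below, $\omega^{*j}=1+O(e^{-cj})$ uniformly.

Join plaquettes into clusters across the links of $\Lambda\setminus\{v\}$. Integrating the links of a dual spanning tree turns the weight of a cluster of $j$ plaquettes into $\omega^{*j}$ of a holonomy. The density of $x_v$ is proportional to the product of the integrated weights of at most two clusters. Each either lies in $B_r(v)$, or has $j\ge cr$ and contributes $1+O(e^{-c'r})$.

**Higher dimensions.** At weak coupling, strong mixing is an unproved form of the mass gap. Theorem 4 applies at any coupling where it holds, whatever transitions occur at smaller $\beta$.

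### 5.2 The Choice of Path Matters

Let $M=\mathbb R/\mathbb Z$ and $V=\mathbb Z^d$ with $d\ge2$. Choose a smooth positive density $\nu$ that has mass $\varepsilon$ on an arc of length $\varepsilon^3$ and is at most $2$ elsewhere. Put $m(x)=\sin(2\pi\int_0^x\nu)$ and
$$S=-2J\sum_{u\sim v}m(x_u)m(x_v)-2\sum_v\log\nu(x_v).$$

Under $S/2$, the variables $m(x_v)$ form a ferromagnet whose single-site law is even and independent of $\varepsilon$. By Wells' comparison with the Ising model [7], it has long-range order for large $J$. Then $\operatorname{Var}\sum_vm(x_v)\ge c|V_L|^2$, which rules out a uniform Poincaré inequality. So no uniformly Lipschitz flow passes through $S/2$.

Under $S$, every single-site conditional law puts mass $1-O_J(\varepsilon)$ on the arc, where $m$ varies by $O(\varepsilon)$. These laws are therefore within $O_J(\varepsilon)$ of one another in total variation. For small $\varepsilon$, Dobrushin's comparison theorem [14, Chapter 8] gives strong mixing. Theorem 4 thus reaches a target for which the linear path fails.

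## 6 Conclusion

For strongly mixing lattice models, invariant potentials remain sufficient as the volume grows. Exactness, locality, gradient structure and the full symmetry group can all be had together.

**Further considerations.** Some mixing assumption is necessary, since the conclusion of Theorem 4 forces a uniform log-Sobolev inequality for $\pi_L$. We do not know whether that condition alone is sufficient. We do not claim that the intermediate actions are strongly mixing under every boundary condition. Our constants are not explicit and may be very large, and the results concern expressivity rather than training.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

If $\nabla_vS\equiv0$ for every $v$, take $S_p=pS$ and resample all spins. From now on assume that this is not the case.

#### A.1.1 Locality of Marginals

Let $\pi$ be a Gibbs measure of $S$, which exists by compactness. For finite $U\subset V$, put $U^\circ=\{u:B_b(u)\subset U\}$, and let $\pi^U(x)$ be the density of $x_{U^\circ}$ under $\pi$. It is smooth and positive, and $\pi^\emptyset=1$. Since $(U\setminus\Lambda)^\circ=U^\circ\setminus\bar\Lambda$,
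$$\int\pi^U\,dx_{\bar\Lambda}=\pi^{U\setminus\Lambda}.\tag{2}$$
For $v\notin U$ define $\varphi_v(U,x)=\log\big(\pi^{U\cup\{v\}}(x)/\pi^U(x)\big)$.

**Lemma 1.** *The Gibbs measure $\pi$ is unique, hence $G$-invariant. For $R\ge2b$,*
$$|\varphi_v(U,x)-\varphi_v(U\cap B_R(v),x)|\le\varepsilon_R:=Ke^{-(R-b)/\xi}.$$

*Proof.* The set $E=(U\cup\{v\})^\circ\setminus U^\circ$ lies in $B_b(v)$ and is determined by $U\cap B_{2b}(v)$. The function $e^{\varphi_v(U,x)}$ is the conditional density of $x_E$ given $x_{U^\circ}$.

Put $\Lambda=B_R(v)\setminus U$. Then $\bar\Lambda$ is disjoint from $U^\circ$, and
$$B_{R-b}(v)\setminus\bar\Lambda\subset(U\cap B_R(v))^\circ .$$
Both conditional densities in the statement are therefore averages of the density of $x_E$ under $\pi^\eta_{\bar\Lambda}$, over boundary conditions that agree with $x$ on $B_{R-b}(v)\setminus\bar\Lambda$. Strong mixing gives the bound.

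The same comparison applies to two different Gibbs measures. Letting $R\to\infty$ shows that they have the same functions $\varphi_v$, and hence the same marginals. ∎

#### A.1.2 Invariant Sources of Randomness

**Lemma 2.** *There are smooth functions $I_v$, each depending on the spins within a bounded distance of $v$, such that $I_{\gamma v}(gx)=I_v(x)$ for all $g\in G$. Each $I_v$ is nonconstant, and the following holds. For finite $A$, let $A^*$ be the set of $v$ for which $I_v$ depends on $x_A$. For almost every value of the spins outside $A$, the law under $dx_A$ of*
$$\big(x_A,\ (NI_v(x)\bmod2\pi)_{v\in A^*}\big)$$
*converges, as $N\to\infty$, to the uniform law on $M^A\times(\mathbb R/2\pi\mathbb Z)^{A^*}$.*

*Proof.* Let $G_0$ be the normal subgroup of $G$ on which $\gamma=\mathrm{id}$, and identify $\Gamma=G/G_0$ with a group of lattice isometries. It acts on $G_0$-invariant functions. Its action on $V$ has finite stabilizers and finitely many orbits, with representatives $v_1,\dots,v_m$.

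For some $v$ the local function $|\nabla_vS|^2$ is not identically zero. It vanishes wherever $x_v$ maximizes the action, so it is nonconstant. It is also $G_0$-invariant. Let $J$ be a nonzero projection of it onto a nonconstant joint eigenspace of the operators $\Delta_u$. Since $G_0$ commutes with each $\Delta_u$, the function $J$ is $G_0$-invariant.

Call the set of sites with nonzero eigenvalue the support of a joint eigenfunction. The function depends only on those sites, and joint eigenfunctions with different supports are orthogonal.

Choose $Z_1,\dots,Z_m\subset\mathbb Z^d$, each consisting of $d+2$ points that affinely span $\mathbb R^d$. Arrange that the Euclidean distances within these sets are all distinct, across all the sets. An isometry then maps $Z_i$ onto $Z_j$ only if $i=j$ and it is the identity. For a large multiple $n$ of $a$, let $J_i$ be the product of the translates of $J$ by the points of $nZ_i$. Let $U_i$ be its support.

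Suppose $\gamma U_i=U_j$, where $\gamma(z)=Oz+t$. Then $OZ_i+t/n$ is within Hausdorff distance $O(1/n)$ of $Z_j$. For large $n$, rounding $t/n$ gives $OZ_i+t'=Z_j$. Thus $i=j$ and $O$ is the identity. A translation preserving a finite set is trivial, so $\gamma=\mathrm{id}$.

The functions $\gamma J_i$ therefore have pairwise different supports. They all have the same eigenvalue for the total Laplacian. Define
$$I_v=\sum_{(\gamma,i):\ \gamma v_i=v}\gamma J_i .$$
These functions are nonconstant, have bounded range, and transform as required.

Let $0\ne k\in\mathbb Z^{A^*}$ and $f=\sum_vk_vI_v$. By orthogonality, $\Delta_Af\ne0$, where $\Delta_A=\sum_{u\in A}\Delta_u$. This function is an eigenfunction of the total Laplacian on a finite power of $M$. It cannot vanish to infinite order at any point [2], so its zero set is null. On the set where $\nabla_Af=0$ we have $\Delta_Af=0$ almost everywhere. Hence $\nabla_Af\ne0$ almost everywhere.

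By Fubini's theorem, for almost every value of the outside spins and every $k\ne0$, the map $x_A\mapsto f$ pushes $dx_A$ to an absolutely continuous measure. The Riemann–Lebesgue lemma gives $\int\psi(x_A)e^{iNf}dx_A\to0$ for every continuous $\psi$. This is the asserted convergence. ∎

#### A.1.3 The Path

We will fix a large block size $\ell$, and then a large frequency $N$. Put $R=\lceil\log^2\ell\rceil$, and assume that $R$ exceeds $2b$, $r_0$ and the range of the $I_v$.

Let $\prec$ be the order on $V$ given by independent uniform labels. For $W\subset V$ define
$$h_v(W,x)=-\mathbf 1_{v\in W}\ \mathbb E_\prec\,\varphi_v\big(\{u\in W\cap B_R(v):u\prec v\},x\big).$$
For finite $W$, telescoping along $\prec$ and applying Lemma 1 gives
$$\Big|\sum_vh_v(W,x)+\log\pi^W(x)\Big|\le|W|\varepsilon_R.\tag{3}$$
We identify sets with their indicator vectors, and extend $h_v$ multilinearly to $w\in[0,1]^V$.

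Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define smooth and sharp flags by
$$w_v(x)=\chi\big(N(4p-2-\cos NI_v(x))\big),\qquad \sigma_v(x)=\mathbf 1\{\cos NI_v(x)\le4p-2\}.$$
The path is
$$S_{p,v}(x)=h_v(w(x),x)+p\big(S_v(x)-h_v(V,x)\big).\tag{4}$$

All flags equal $0$ at $p=0$ and $1$ at $p=1$, so $S_0=0$ and $S_1=S$. Lemmas 1 and 2 show that $G$ preserves every $S_p$. The term $S_{p,v}$ depends only on the spins in $B_{2R}(v)$. Its supremum is bounded independently of $N$, although its derivatives are not.

#### A.1.4 The Block Update

Let $\Lambda$ be the set of sites in a cube of side $\ell$. We will update $x_{\bar\Lambda}$, and write $\eta$ for the other spins. Put $\Omega=\Lambda^{+4R}$ and
$$H(w,x)=\sum_{v\in\Lambda^{+3R}}\Big[h_v(w,x)+p\big(S_v(x)-h_v(V,x)\big)\Big].$$
The function $H(w(x),x)$ contains every term of $S_p$ that depends on $x_{\bar\Lambda}$. It uses only the flags in $\Omega$ and the spins in the window $\Lambda^{+5R}$.

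Let $\delta=2|\Omega|\varepsilon_R$, and write $e^{\pm\delta}$ for a factor in $[e^{-\delta},e^\delta]$. We claim that, for $W\subset\Omega$,
$$e^{-H(W,x)}=c_p(W\setminus\Lambda,\eta)\,\pi^W(x)\,e^{\pm\delta}.\tag{5}$$
The terms of (3) with $v\notin\Lambda^{+3R}$ depend on neither $W\cap\Lambda$ nor $x_{\bar\Lambda}$. So (3) handles the first sum in $H$, and (3) with $W=\Omega$ handles $\sum h_v(V,x)$. By the Gibbs property, $\sum_{v\in\Lambda^{+3R}}S_v+\log\pi^\Omega$ depends only on $\eta$. The two occurrences of $\log\pi^\Omega$ cancel, which proves (5).

Resampling $x_{\bar\Lambda}$ directly would scramble the flags of nearby fixed spins, and strong mixing does not control the resulting mixture. We therefore record those flags first. The **block update** has two steps.

1. For $v\in\Omega\setminus\Lambda$, draw independent bits $s_v$ with means $(1+Nw_v(x))/(N+2)$. Let $\lambda(s\mid x)$ be their law.
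2. Resample $x_{\bar\Lambda}$ from the density proportional to $e^{-H(w(x),x)}\lambda(s\mid x)$.

This is a Gibbs sampler for the pair $(x_{\bar\Lambda},s)$, so it is an update for $S_p$. Its density is smooth and positive.

**Lemma 3.** *Fix $\ell$, a finite set $D$ and a constant $C_1$. Let two random configurations agree off $D$, and let each have density at most $C_1$ on the window. Their block updates can be coupled to agree off $D^{+4R}$, except with probability $8\delta+o(1)$. Here $o(1)\to0$ as $N\to\infty$, uniformly in $p$ and in the law of the pair.*

*Proof.* Put
$$\Lambda_D=\Lambda\cap D^{+3R},\qquad A=\overline{\Lambda_D},\qquad F=\bar\Lambda\setminus A.$$
Then $A\subset D^{+4R}$, the set $F$ is disjoint from $D^{+2R}$, and $D^*\subset D^{+R}$. Couple the bits $s,s'$ so that they agree off $D^*$. It suffices to bound the expected total variation distance between the two laws of the new $x_F$.

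Given $(\eta,s)$, that law has unnormalized density
$$\psi_{\eta,s}(x_F)=\int e^{-H(w(x),x)}\lambda(s\mid x)\,dx_A .$$

**Step 1: Averaging the oscillations.** Let $(\zeta_v)_{v\in A^*}$ be independent bits with mean $\mathbb P(\cos\theta\le4p-2)$, where $\theta$ is a uniform angle. Let $\sigma^\zeta$ equal $\zeta$ on $A^*$ and $\sigma(x)$ on $\Omega\setminus A^*$. It does not depend on $x_A$. Define
$$\tilde\psi_{\eta,s}(x_F)=\mathbb E_\zeta\Big[\mathbf 1\{\sigma^\zeta=s\text{ on }\Omega\setminus\Lambda\}\int e^{-H(\sigma^\zeta,x)}dx_A\Big].$$
We claim that, uniformly in $p$,
$$\sum_s\int\|\psi_{\eta,s}-\tilde\psi_{\eta,s}\|_{L^1}\,d\eta=o(1).\tag{6}$$
It is enough to check this along sequences $p_N\to p$.

By Lemma 2, each $NI_v$ is asymptotically uniform modulo $2\pi$. So $w=\sigma$ on $\Omega$ outside a set of volume $o(1)$. Since $H$ is bounded independently of $N$, we may replace $w$ by $\sigma$, and $\lambda(s\mid x)$ by $\mathbf 1\{\sigma=s\text{ on }\Omega\setminus\Lambda\}$, at a cost of $o(1)$.

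Now fix $(x_F,\eta)$. The flags outside $A^*$ are constant in $x_A$ and take finitely many values. For each such value, the integrand is a finite sum of continuous functions of $x_A$ times indicators that the angles $NI_v$, $v\in A^*$, lie in given arcs. By Lemma 2, the difference between its integral and $\tilde\psi_{\eta,s}(x_F)$ tends to zero for almost every $(x_F,\eta)$. Dominated convergence proves (6).

**Step 2: Removing the dependence on $D$.** On the event in the definition of $\tilde\psi$, we have $\sigma^\zeta\setminus\Lambda_D=s\cup T$, where $T=\sigma^\zeta\cap(\Lambda\setminus\Lambda_D)$. By (5) and (2), the inner integral is
$$c_p(s,\eta)\,\pi^{s\cup T}(x)\,e^{\pm\delta}.$$
Fix a deterministic order of the sites. Lemma 1 gives
$$\pi^{s\cup T}(x)=\pi^s(x)\,e^{\pm\delta}\prod_{v\in T}\exp\varphi_v\big((s\cup T_{<v})\cap B_R(v),x\big).$$
The factor $\pi^s$ depends only on $(\eta,s)$, because $s^\circ$ is disjoint from $\bar\Lambda$. Every site of $\Lambda\setminus\Lambda_D$ is more than $3R$ from $D$. So neither $T$ nor the product involves $x_D$, $s_{D^*}$ or $\zeta_{D^*}$.

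Split the indicator in $\tilde\psi$ into its conditions on $D^*$ and its conditions off $D^*$. For $v\in D^*$ the function $I_v$ does not depend on $x_F$, so $\sigma^\zeta_v$ is either $\zeta_v$ or a function of $\eta$. By independence, the conditions on $D^*$ contribute a factor depending only on $(\eta,s)$. The other conditions involve neither $x_D$ nor $s_{D^*}$. Hence
$$\tilde\psi_{\eta,s}(x_F)=\kappa(\eta,s)\,\Theta(x_F)\,e^{\pm2\delta},$$
where $\Theta\geq0$ is the same function for $(\eta,s)$ and $(\eta',s')$. If both functions $\tilde\psi$ are nonzero, their normalizations are within $8\delta$ in total variation.

**Step 3: Normalizing.** Put
$$e(\eta,s)=\|\psi_{\eta,s}-\tilde\psi_{\eta,s}\|_{L^1}\big/\|\psi_{\eta,s}\|_{L^1}.$$
The two true laws of $x_F$ are within $8\delta+e(\eta,s)+e(\eta',s')$ in total variation. This remains true if one $\tilde\psi$ vanishes, since the corresponding $e$ is then $1$.

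The density of $(\eta,s)$ is at most
$$C_1\int\lambda(s\mid x)\,dx_{\bar\Lambda}\le C_1e^{\|H\|_\infty}\|\psi_{\eta,s}\|_{L^1}.$$
Thus $\mathbb E\,e(\eta,s)=o(1)$ by (6), and likewise for $(\eta',s')$. A maximal coupling on $F$ finishes the proof. ∎

#### A.1.5 Contraction

Let $L\ge\ell^2$. The kernel $Q_p$ has two stages.

The first is a sweep. Color $V_L$ with at most $(8R+1)^d$ colors so that sites of one color are more than $4R$ apart. Resample each spin from its conditional law under $S_p$, one color at a time.

The second is a layer of block updates. Let $\ell'$ be the least multiple of $a$ exceeding $\ell+10R$. Place $\lfloor L/\ell'\rfloor^d$ cubes of side $\ell$ on a grid of spacing $\ell'$, so that their windows are disjoint. Translate the grid by a uniform element of $a\mathbb Z^d/L\mathbb Z^d$, and update every block. Conditions (C1) and (C2) hold by construction.

To prove (C3), start from two configurations that differ at one site. Couple the sweeps identically whenever the conditional laws agree. The results then agree off the ball $D$ of radius $R_1=4R(8R+1)^d$ about that site.

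The single-site conditional densities are bounded independently of $N$. After the sweep, each configuration therefore has density at most some $C_1(\ell)$ on each window, whatever the starting point.

If $D^{+R}$ lies in one of the cubes $\Lambda$, the two block updates there have the same law and erase every disagreement. The probability over the translation that this fails is at most $CR_1/\ell$, with $C$ independent of $\ell$ and $N$.

In that case $D$ meets at most $2^d$ windows, and we apply Lemma 3 to each. Only finitely many relative positions of $D$ and $\Lambda$ occur. The expected number of final disagreements is at most
$$\frac{CR_1}{\ell}\Big(R_1^d+\ell^d\big(\delta+o(1)\big)\Big).$$
Here $R_1$ is polylogarithmic in $\ell$, and $\ell^d\delta\to0$ as $\ell\to\infty$. Choose $\ell$ and then $N$ so that the bound is at most $1/2$ for all $p$. This proves (C3) and Theorem 1. ∎

### A.2 Proof of Theorem 2

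Write $Q=Q_p$, and put $\|f\|_*=\|f\|_\infty+\max_v\|\nabla_vf\|_\infty$.

**1) Decay and uniqueness.** Consider any run of consecutive updates from one of the products in (C1). It has boundedly many layers, so it enlarges the set on which a function depends by a bounded distance.

It is also bounded in $\|\cdot\|_*$. To see this, write it as an integral against the product of its densities. An initial spin enters boundedly many of these densities, each with bounded logarithmic derivative. It enters the function itself only if it is never updated. Since a full product updates every site, we also get $\|Qf\|_*\le C\|f\|_\infty$.

Let $f$ be a smooth local function near a site $o$, and put $f_n=Q^nf-\mathbb E_{\pi_{p,L}}f$. This function has mean zero and depends only on the spins in $B_{C(n+1)}(o)$. By (C3) and the preceding bound,
$$\|f_n\|_*\le C(n+1)^d2^{-n}.\tag{7}$$

For $L$ much larger than $n$, the updates involved in $Q^nf$ lie in a ball that embeds in $V$. They preserve every Gibbs measure of $S_p$. By (7), any two Gibbs measures therefore give $f$ the same mean. This proves uniqueness.

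**2) Solving the divergence equation.** Put $\operatorname{div}_pX=e^{S_p}\operatorname{div}(e^{-S_p}X)$. Let $\mathsf K$ be an update on $B$, and let $S_B$ be the sum of the terms of $S_p$ that depend on $x_B$. For any smooth $h$, the function $u=(1-\mathsf K)h$ satisfies $\int ue^{-S_B}dx_B=0$. Hence
$$X=e^{S_B}\nabla_B\Delta_B^{-1}(e^{-S_B}u)$$
is well defined and solves $\operatorname{div}_pX=u$.

Elliptic estimates on $M^B$ bound the components of $X$ and their first derivatives by $C\|h\|_*$. Derivatives in the other spins commute with $\Delta_B^{-1}$ and obey the same bound. If $h$ does not depend on $x_B$, then $X=0$.

Apply this to each term of
$$f_n-\mathsf K_1\cdots\mathsf K_mf_n=\sum_j(1-\mathsf K_j)\mathsf K_{j+1}\cdots\mathsf K_mf_n,$$
and average over the products that make up $Q$. We obtain $f_n-f_{n+1}=\operatorname{div}_pX^{o,n}$. The field $X^{o,n}$ involves only the sites in $B_{C(n+1)}(o)$. Its components and their first derivatives are at most $C(n+1)^d2^{-n}$.

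**3) Transporting the inequality.** Take $f=\partial_pS_{p,o}$, and let $X_p=\sum_{o\in V_L}\sum_{n\ge0}X^{o,n}$. This field is $C^1$, is continuous in $p$, and satisfies
$$\operatorname{div}_pX_p=\partial_pS_p-\mathbb E_{\pi_{p,L}}\partial_pS_p,\qquad |\nabla_u(X_p)_v|\le Ce^{-c\operatorname{dist}(u,v)}.\tag{8}$$
The first identity is the continuity equation $\partial_p\pi_{p,L}+\operatorname{div}(\pi_{p,L}X_p)=0$. The second bounds the operator norm of $\nabla X_p$, by Schur's test.

The flow of $X_p$ is therefore uniformly Lipschitz and carries the uniform density to $\pi_{p,L}$. The log-Sobolev inequality follows from Section 3.3. ∎

### A.3 Proof of Theorem 3

The next lemma holds on a torus, and also on a finite set with a fixed boundary condition. Its constants depend on the action only through its range and the derivative bounds of its terms. Put $m(\mathbf v)=\max_i\operatorname{dist}(v_i,o)$.

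**Lemma 4.** *Let $f$ be a smooth local function near $o$, and let $h$ be any smooth function. For tuples of length $k\ge1$,*
$$|\nabla_{\mathbf v}P_tf|\le C_{k,f}\,e^{C_kt-m(\mathbf v)/2},\qquad|\nabla_{\mathbf v}P_1h|\le C_k\|h\|_\infty .$$

*Proof.* Let $h_t$ solve $\partial_th_t=\mathcal Lh_t$. Then
$$(\partial_t-\mathcal L)|\nabla_{\mathbf v}h_t|^2=-2\sum_u|\nabla_u\nabla_{\mathbf v}h_t|^2+2\big\langle\nabla_{\mathbf v}h_t,[\nabla_{\mathbf v},\mathcal L]h_t\big\rangle .$$
Curvature couples only indices at the same site, and derivatives of $S$ couple only sites within distance $2r_0$. So the commutator is bounded by $C_k\sum_{\mathbf w}|\nabla_{\mathbf w}h_t|$. The sum runs over tuples of length between $1$ and $k$ within Hausdorff distance $2r_0$ of $\mathbf v$. Each $\mathbf v$ has boundedly many such $\mathbf w$, and conversely.

Multiply by $e^{m(\mathbf v)}$ and sum over tuples of length between $1$ and $k$. The resulting function $U$ satisfies $(\partial_t-\mathcal L)U\le C_kU$. The maximum principle gives the first bound.

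For the second, let $U_j=\sum_{|\mathbf v|=j}|\nabla_{\mathbf v}h_t|^2$, with $U_0=h_t^2$. Then
$$(\partial_t-\mathcal L)U_j\le-2U_{j+1}+C_j\sum_{i=1}^jU_i .$$
For suitable $a_0\gg a_1\gg\dots\gg a_k=1$, the function $\sum_{j=0}^ka_jt^jU_j$ is a subsolution on $[0,1]$. Apply the maximum principle again. ∎

Fix $o$ and put $f_t=P_t(\partial_pS_{p,o}-\mathbb E_{\pi_{p,L}}\partial_pS_{p,o})$. With $q=1+e^{2\alpha t}$, the log-Sobolev inequality gives
$$\|f_{2t}\|_q\le\|f_t\|_2\le Ce^{-\alpha t}.$$

Let $t\ge1$, and let $x^*$ maximize $|f_{2t}|$. Let $E$ be the event that every spin in $B_{C't}(o)$ is within $e^{-C't}$ of its value in $x^*$. For large $C'$, Lemma 4 shows that $f_{2t}$ varies by at most $e^{-t}$ on $E$. The single-site conditional densities are bounded below, so $\pi_{p,L}(E)\ge e^{-Ct^{d+1}}$. Therefore
$$\|f_{2t}\|_\infty\le e^{-t}+e^{Ct^{d+1}/q}\|f_{2t}\|_q\le Ce^{-ct}.$$

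Combining this with both parts of Lemma 4 gives
$$|\nabla_{\mathbf v}f_t|\le C_k\min\big(e^{-ct},\,e^{C_kt-m(\mathbf v)/2}\big).$$
So $\Psi_o=-\int_0^\infty f_t\,dt$ satisfies
$$|\nabla_{\mathbf v}\Psi_o|\le C_ke^{-c_km(\mathbf v)}.\tag{9}$$
Finally, $\Phi_p=\sum_o\Psi_o$. Since $m(\mathbf v)$ is at least both $\operatorname{dist}(v_1,o)$ and $\frac12\operatorname{diam}\mathbf v$, summing (9) over $o$ gives (1). ∎

### A.4 Proof of Theorem 4

Take the path of Theorem 1. By Theorem 2, it satisfies the hypothesis of Theorem 3. The resulting potential obeys (1), and it is smooth in $(p,x)$ by elliptic regularity.

The group $G_L$ preserves $S_p$ and commutes with $\mathcal L_p$. The mean-zero solution $\Phi_p$ is unique, so it is $G_L$-invariant. Its gradient flow is then equivariant [17, Theorems 1 and 2].

Since $\operatorname{div}_p\nabla\Phi_p=\mathcal L_p\Phi_p$, the field $\nabla\Phi_p$ solves the continuity equation in (8). Its flow carries the uniform density $\pi_{0,L}$ to $\pi_{1,L}=\pi_L$. By (1) and Schur's test, the Hessian has bounded operator norm. The flow and its inverse are therefore uniformly Lipschitz. ∎

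### A.5 Proof of Corollary 1

In each $\Psi_o$, set the spins outside $B_r(o)$ to a fixed point of $M$. Sum over $o$, and average over the closure of $G_L$ in the compact isometry group of $M^{V_L}$. The result $\Phi_p^r$ is invariant and is a sum of functions of balls of radius $r$.

By (9) with $k\le3$, and because $\Phi_p$ is already invariant,
$$|\nabla_v(\Phi_p-\Phi_p^r)|+|\Delta_v(\Phi_p-\Phi_p^r)|\le Ce^{-cr}.$$
Let $\rho_p$ be the density generated by $\Phi^r_p$. Along its trajectories,
$$\frac d{dp}\log\frac{\rho_p}{\pi_{p,L}}=\mathcal L_p(\Phi_p-\Phi_p^r).$$
The right side is at most $C|V_L|e^{-cr}$ in absolute value. Integrate over $p\in[0,1]$. ∎

### A.6 Proof of Corollary 2

We follow the argument of [28]. Let $f$ and $h$ be smooth local functions near $v$ and $u$. Under $\pi^\eta_{\bar\Lambda}$,
$$\operatorname{Cov}(f,h)=\operatorname{Cov}(P_tf,h)+\int_0^t\mathbb E\langle\nabla P_sf,\nabla h\rangle\,ds .$$
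The Poincaré inequality bounds the first term by $Ce^{-\alpha t}$. Lemma 4 bounds the second by $Ce^{Ct-\operatorname{dist}(u,v)/2}$. Taking $t$ to be a small multiple of the distance gives
$$|\operatorname{Cov}(f,h)|\le Ce^{-c\operatorname{dist}(u,v)}.$$

For $v\in\Lambda$, the density of $x_{B_b(v)}$ at $y$ is $\mathbb Ef_y$, where $f_y(x)=\pi^x_{B_b(v)}(y)$. The functions $f_y$ are local, uniformly smooth, and bounded above and away from zero. For $u\notin\bar\Lambda$ beyond their range,
$$\nabla_{\eta_u}\mathbb Ef_y=-\operatorname{Cov}(f_y,\nabla_uS).$$
Change the boundary spins outside $B_r(v)$ one at a time, and sum the covariance bounds. For large $r$, this changes $\log\mathbb Ef_y$ by at most $Ce^{-cr}$. For small $r$, the same bound follows from the two-sided bounds on $f_y$. Hence $S$ is strongly mixing. ∎
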